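# The Strong Second-Order Sufficient Condition and Exact Semidefinite Lifts of Weakly Coupled Nonlinear Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonlinear semidefinite program with polynomial data, near a nondegenerate solution that satisfies the ordinary second-order sufficient condition. Take five copies of it and couple them by an arbitrary small quadratic polynomial in the objective. We prove that the *strong* second-order sufficient condition with the sigma term holds if and only if the local optimal value is computed exactly by one linear semidefinite program, with a fixed feasible set and a cost affine in the coupling. The size of that program is unrestricted. For twice continuously differentiable data, the same equivalence holds for the SQP subproblem at the solution. The analogous statement for nonlinear programming is false. If strict complementarity fails by a rank of at least ten, there is also an open set of reduced Hessians for which no such program exists even for one copy and linear perturbations.

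## 1. Introduction

This paper concerns the nonlinear semidefinite program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\mathcal S^p_+ . \tag{1.1}$$

The maps $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathcal S^p$ are of class $C^2$, and $\mathcal S^p_+$ is the positive semidefinite cone in the space $\mathcal S^p$ of symmetric matrices. With $L$ the Lagrangian, the SQP method replaces (1.1) by the subproblems

$$\begin{aligned}&\min_d\ \nabla f(x^k)^Td+\tfrac12d^T\nabla^2_{xx}L(x^k,\lambda^k,\mu^k)d\\ &\ \text{s.t.}\ \ h(x^k)+\mathcal Jh(x^k)d=0,\quad g(x^k)+\mathcal Jg(x^k)d\in\mathcal S^p_+ .\end{aligned}\tag{1.2}$$

Fares et al. (2002) [1] and Correa and Ramírez (2004) [2] established local quadratic convergence under second-order conditions that omit the sigma term. Wang, Zhang and Zhang (2008) [3] obtained it under constraint nondegeneracy and the strong second-order sufficient condition (SSOSC) with the sigma term.

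The method is meant to reduce (1.1) to problems that a linear semidefinite programming (SDP) solver can handle. However, (1.2) is generally nonconvex, and Diehl et al. (2006) [4] showed that convexifying its Hessian can destroy superlinear convergence. The role of the strong condition is also unclear. It governs stability (Sun (2006) [5]), but Mohammadi et al. [6] showed that the ordinary second-order sufficient condition (SOSC) already gives superlinear convergence at a nondegenerate point. This leaves two questions. When can (1.1) or (1.2) be replaced locally, without error, by a linear SDP? And what does SSOSC provide for computation that SOSC does not?

We answer the two questions together. Perturb the objective by a small polynomial $\phi$. An *exact lift* is a linear SDP, with a fixed feasible set and a cost affine in $\phi$, whose value equals the local optimal value for all small $\phi$. Shor and moment relaxations have this form, also after adding auxiliary variables, valid inequalities or finite disjunctions. For polynomial data, at a nondegenerate point satisfying SOSC, Theorem 3.1 states that

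$$\text{SSOSC}\iff\text{five copies of (1.1) have an exact lift for quadratic }\phi .$$

If SSOSC holds, any number of copies has a lift of size polynomial in that number. If it fails, five copies have no lift of any size. This applies to every such problem, with no genericity assumption. For $C^2$ data it applies to (1.2) at the solution. The equivalence is false for scalar inequality constraints (Remark 3.7). Theorem 3.8 treats one copy with linear perturbations, for an open set of reduced Hessians when strict complementarity fails by a rank of at least ten.

The closest positive result is that of Huang and Nie [7]. They proved finite convergence of the matrix moment hierarchy under nondegeneracy, strict complementarity, SOSC and an Archimedean assumption. Helton and Nie (2010) [8] and Cifuentes et al. (2022) [9] obtained exact relaxations from curvature conditions. Our sufficiency proof is a variation on such arguments, and our contribution is the converse.

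On the negative side, Scheiderer (2018) [10] found the first convex semialgebraic sets without semidefinite lifts. Fawzi (2021) [11] gave an elementary version of his method, and Bodirsky et al. [12] treated the copositive cone. We use these obstructions. The new step is to show that one of them is present whenever SSOSC fails. It rests on Lemma 3.5, which plays for the semidefinite cone the role that the four-vertex theorem [13] plays for convex curves.

Section 2 collects the optimality conditions and the tools on lifts. Section 3 proves the characterization and then the result for one copy.

## 2. Preliminaries

Matrices carry the trace inner product and the Frobenius norm. For a function $F$ we write $F^{[m]}(x_1,\dots,x_m)=\sum_{i=1}^mF(x_i)$. Spaces of polynomials of bounded degree carry any fixed norm.

### 2.1. Optimality conditions

Let $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$, and let $(\bar x,\bar\lambda,\bar\mu)$ be a KKT point. Thus $\bar x$ is feasible, $\nabla_xL(\bar x,\bar\lambda,\bar\mu)=0$, and $\bar Z:=-\bar\mu$ satisfies $\bar Z\succeq0$ and $\bar Zg(\bar x)=0$. When discussing (1.1) we normalize $\bar x=0$ and $f(\bar x)=0$.

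Choose an orthonormal basis diagonalizing $g(\bar x)$ and $\bar Z$. Let $\alpha$ and $\gamma$ index their respective positive eigenvalues, let $\beta$ contain the remaining indices, and put $\tau=\beta\cup\gamma$. Write $H_d=\mathcal Jg(\bar x)d$ and $\pi d=(H_d)_{\beta\beta}$. *Nondegeneracy* means that

$$d\mapsto\big(\mathcal Jh(\bar x)d,\ (H_d)_{\tau\tau}\big)\quad\text{maps onto }\mathbb R^l\times\mathcal S^{|\tau|}. \tag{2.1}$$

It implies Robinson's constraint qualification and uniqueness of the multipliers. The critical cone $\mathcal C$ and its affine hull $\mathcal A$ are then

$$\mathcal A=\{d:\mathcal Jh(\bar x)d=0,\ (H_d)_{\tau\gamma}=0\},\qquad \mathcal C=\{d\in\mathcal A:\pi d\succeq0\}.$$

Half the sum of the Hessian and the sigma term is

$$\Gamma(d)=\tfrac12\langle d,\nabla^2_{xx}L(\bar x,\bar\lambda,\bar\mu)d\rangle+\langle\bar Z,H_d\,g(\bar x)^\dagger H_d\rangle . \tag{2.2}$$

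**Definition 2.1.** At a nondegenerate KKT point, SOSC holds if $\Gamma>0$ on $\mathcal C\setminus\{0\}$, and SSOSC holds if $\Gamma>0$ on $\mathcal A\setminus\{0\}$.

Under SOSC, $\Gamma$ is positive definite on $\mathcal A\cap\ker\pi$. Hence

$$q(X)=\min\{\Gamma(d):d\in\mathcal A,\ \pi d=X\} \tag{2.3}$$

defines a quadratic form on $\mathcal S^{|\beta|}$, which we call the *reduced Hessian*. It is positive on $\mathcal S^{|\beta|}_+\setminus\{0\}$. SSOSC holds if and only if $q$ is positive definite.

We need the following consequence of strong regularity.

**Proposition 2.2** ([5, Theorem 4.1]). *Under nondegeneracy and SSOSC, there is a neighborhood of $(\bar x,\bar\lambda,\bar\mu)$ that contains exactly one KKT point of the problem with objective $f+\langle c,\cdot\rangle$, for every sufficiently small $c$.*

The next lemma is standard; see [14].

**Lemma 2.3.** *Assume nondegeneracy.*

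(i) *For $d\in\mathcal C$ there are feasible points $x(t)=td+o(t)$, $t\downarrow0$, with $f(x(t))=t^2\Gamma(d)+o(t^2)$. In particular, $\Gamma\ge0$ on $\mathcal C$ at a local minimizer.*

(ii) *If $t_j\downarrow0$, the points $x_j$ are feasible, $x_j/t_j\to d$, and $f(x_j)/t_j^2$ is bounded above, then $d\in\mathcal C$ and $\liminf f(x_j)/t_j^2\ge\Gamma(d)$.*

(iii) *Under SOSC there are $r,c_0>0$ such that $f(x)\ge2c_0\|x\|^2$ on the set $\mathcal F_r$ of feasible points with $\|x\|\le r$.*

*Proof.* Let $S=g_{\tau\tau}-g_{\tau\alpha}g_{\alpha\alpha}^{-1}g_{\alpha\tau}$. Near $0$, feasibility means $h(x)=0$ and $S(x)\succeq0$. We have $S(0)=0$ and $\mathcal JS(0)d=(H_d)_{\tau\tau}$. When $h(x)=0$, Taylor expansion gives

$$f(x)=\langle\bar Z_{\gamma\gamma},S_{\gamma\gamma}(x)\rangle+\Gamma(x)+o(\|x\|^2). \tag{2.4}$$

By (2.1) and Lyusternik's theorem, the system $h(x)=0$, $S(x)=t(H_d)_{\tau\tau}$ has a solution $td+o(t)$. This proves (i).

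In (ii), $\mathcal Jh(0)d=0$ and $(H_d)_{\tau\tau}\succeq0$. By (2.4), $S_{\gamma\gamma}(x_j)=O(t_j^2)$, so $(H_d)_{\gamma\gamma}=0$ and $d\in\mathcal C$. The inequality also follows from (2.4). Part (iii) follows from (ii) by contradiction, with $t_j=\|x_j\|$. ∎

### 2.2. Lifts and positive semidefinite rank

Assume nondegeneracy and SOSC, and fix $r$ as in Lemma 2.3(iii). Let $\mathcal P_\nu$ be the space of polynomials of degree at most $\nu$ on $(\mathbb R^n)^m$, and put

$$v(\phi)=\min\{f^{[m]}(x)+\phi(x):x\in\mathcal F_r^m\},\qquad\phi\in\mathcal P_\nu .$$

The minimizers tend to $0$ as $\phi\to0$. Thus $v$ is independent of the choice of $r$ near $\phi=0$.

**Definition 2.4.** We say that $m$ copies of (1.1) have an *exact lift of degree $\nu$ and size $N$* at $\bar x$ if there are an affine subspace $\mathcal E\subset\mathcal S^N$ and an affine map $\mathcal G:\mathcal P_\nu\to\mathcal S^N$ such that

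$$v(\phi)=\inf\{\langle\mathcal G(\phi),Y\rangle:Y\in\mathcal E\cap\mathcal S^N_+\}$$

for all sufficiently small $\phi\in\mathcal P_\nu$.

The *psd rank* of a nonnegative matrix is the least $N$ for which its entries can be written as $\langle A_i,B_j\rangle$ with $A_i,B_j\in\mathcal S^N_+$. For a family $\mathcal N$ of nonnegative functions on a set $\mathcal X$, its *rank* is the supremum of the psd ranks of the finite matrices $[F_j(x_i)]$, where $F_j\in\mathcal N$ and $x_i\in\mathcal X$.

The next three lemmas adapt known arguments: the rescaling of Briët et al. [15], the factorization theorem of Gouveia et al. [16], and the criterion of [10, 11].

**Lemma 2.5.** (i) *A limit of matrices of psd rank at most $N$ has psd rank at most $N$.*

(ii) *If a uniformly bounded family $\mathcal N$ has rank at most $N$, there are maps $A:\mathcal X\to\mathcal S^N_+$ and $B:\mathcal N\to\mathcal S^N_+$ with $F(x)=\langle A(x),B(F)\rangle$.*

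*Proof.* Consider a nonzero matrix with entries at most $\kappa$ and psd rank at most $N$. In a factorization of least size, $\sum_iA_i\succ0$, since otherwise we could compress all factors to the range of this sum. Choose $\bar A\in\operatorname{conv}\{A_i\}$ of largest determinant. Applying a congruence to the $A_i$ and the dual congruence to the $B_j$, we may assume $\bar A=I$. First-order optimality gives $\operatorname{tr}A_i\le N$, and $\operatorname{tr}B_j=\langle\bar A,B_j\rangle\le\kappa$. Both assertions follow by compactness, using Tychonoff's theorem for (ii). ∎

Whenever we pass to a limit below, we apply (i) to finitely many points and functions at a time. Pointwise convergence is therefore enough.

**Lemma 2.6.** *If $m$ copies of (1.1) have an exact lift of degree $\nu$, then for some $\varepsilon>0$ the family*

$$\{f^{[m]}+\phi:\ \phi\in\mathcal P_\nu,\ \|\phi\|<\varepsilon,\ v(\phi)\ge0\} \tag{2.5}$$

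*has finite rank on $\mathcal F_r^m$.*

*Proof.* Let the lift be exact on a simplex $\Phi\subset\mathcal P_\nu$ with $0$ in its interior. Restricting to the smallest face of $\mathcal S^N_+$ that contains the feasible set, we may assume Slater's condition. By duality there is $B(\phi)\succeq0$ such that $\langle\mathcal G(\phi),Y\rangle-v(\phi)=\langle B(\phi),Y\rangle$ for all feasible $Y$.

Fix $\eta>0$. For each $x\in\mathcal F_r^m$, the minimax theorem gives a feasible $Y_x$ for which

$$a_x(\phi):=f^{[m]}(x)+\phi(x)+\eta-\langle\mathcal G(\phi),Y_x\rangle$$

is nonnegative on $\Phi$. This affine function is a nonnegative combination of the barycentric coordinates of $\phi$. Hence

$$f^{[m]}(x)+\phi(x)+\eta=a_x(\phi)+\langle Y_x,B(\phi)\rangle+v(\phi)$$

is a factorization of size at most $N+\dim\mathcal P_\nu+2$ when $v(\phi)\ge0$. Let $\eta\downarrow0$. ∎

**Lemma 2.7.** *Let $\mathcal N$ be a uniformly bounded family of nonnegative polynomials of bounded degree on an open ball or cube $\Omega$, with rank at most $N$. Then there are a closed ball $\Omega'\subset\Omega$ of positive radius and a finite-dimensional space $\mathcal U$ of analytic functions on $\Omega'$ such that every $F\in\mathcal N$ is a sum of $N^2$ squares from $\mathcal U$ on $\Omega'$.*

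*Proof.* Take $A,B$ from Lemma 2.5(ii). Consider the pairs $(A',\ell)$, where $A'\in\mathcal S^N$ and $\ell$ is a linear functional on the polynomials of the given degree, that satisfy $\langle A',B(F)\rangle=\ell(F)$ for all $F\in\mathcal N$. They form a linear subspace. Therefore

$$\{(y,A'):y\in\Omega,\ A'\succeq0,\ \langle A',B(F)\rangle=F(y)\text{ for all }F\in\mathcal N\}$$

is semialgebraic, and we may choose $A$ semialgebraic. Then $A^{1/2}$ is semialgebraic, hence analytic on a dense open set [17]. Take $\Omega'$ in this set and let $\mathcal U$ be spanned by the entries of $A^{1/2}$. We have $F(y)=\|A(y)^{1/2}B(F)^{1/2}\|^2$. ∎

**Lemma 2.8.** *The following families have infinite rank:*

(i) *the copositive quadratic forms in five variables, as functions on $[0,1]^5$;*

(ii) *the polynomials $\sum_{i=1}^5y_i^4+\sum_{i=1}^5c_iy_i^3+Q(y)$, with $\deg Q\le2$, that are nonnegative on $\mathbb R^5$, as functions on $(0,1)^5$.*

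*Proof.* (i) Suppose the rank is finite, and apply Lemma 2.5(ii) to the copositive forms of norm at most one. By scaling, the copositive cone equals

$$\{Q:\ \text{there is }B\succeq0\text{ with }Q(y)=\langle A(y),B\rangle\text{ for all }y\in[0,1]^5\}.$$

This is a projection of a spectrahedron. Bodirsky et al. [12] proved that the cone of copositive matrices of order at least five is not such a projection.

(ii) For small $\varepsilon>0$, the polynomial

$$F_0(y)=\sum_{i=1}^5(y_i^2-1)^2+\varepsilon\Big[\Big(\sum_{i=1}^5y_i\Big)^2-\tfrac12\Big]$$

is nonnegative. Indeed, the bracket is positive near $\{\pm1\}^5$, and the first sum is bounded away from zero elsewhere.

To see that $F_0$ is not a sum of squares, use the functional of Grigoriev [18] and Laurent [19]. Reduce modulo $y_i^2=1$, and assign to squarefree monomials of degrees $0,\dots,4$ the values $1,0,-\frac14,0,\frac38$. The moment matrix has one block $\frac54I-\frac14\mathbf 1\mathbf 1^T\succeq0$, indexed by the $y_i$. The other block is indexed by $1$ and the $y_iy_j$, and the Schur complement of its first entry has eigenvalues $0$ and $15/8$. The functional is thus nonnegative on squares of quadratics, while its value at $F_0$ is $-\varepsilon/2$.

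The polynomials $F_{a,t}(y)=t^4F_0((y-a)/t)$, with $a\in(0,1)^5$ and $0<t<1$, form a uniformly bounded subfamily of (ii). Suppose it has finite rank. Apply Lemma 2.7, let $a$ be the center of $\Omega'$, and write $F_{a,t}=\sum_j\psi_{j,t}^2$. The $\psi_{j,t}$ are uniformly bounded in the finite-dimensional space $\mathcal U$, so their third derivatives are uniformly bounded. Hence

$$t^{-2}\psi_{j,t}(a+ty)=p_{j,t}(y)+O(t)\qquad(\|y\|\le1)$$

with $\deg p_{j,t}\le2$. The left side is bounded in absolute value by $F_0(y)^{1/2}$. Along a subsequence $t\downarrow0$ the $p_{j,t}$ therefore converge, and $F_0$ is a sum of squares. This is a contradiction. ∎

## 3. Exact lifts and the strong second-order sufficient condition

**Theorem 3.1.** *Let $f,h,g$ be polynomial, and let $\bar x$ be a nondegenerate KKT point of (1.1) satisfying SOSC. The following are equivalent.*

(a) *SSOSC holds at $\bar x$.*

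(b) *For each $\nu$ and all $m$, the $m$ copies of (1.1) have an exact lift of degree $\nu$ at $\bar x$, of size bounded by a polynomial in $m$.*

(c) *Five copies of (1.1) have an exact lift of degree $2$ at $\bar x$, of some finite size.*

*The implication* (c)⇒(a) *requires only $C^2$ data.*

At $(\bar x,\bar\lambda,\bar\mu)$, the subproblem (1.2) has polynomial data. Its point $d=0$ has the same multipliers, critical cone and form $\Gamma$ as $\bar x$. We obtain the following consequence.

**Corollary 3.2.** *Let $f,h,g$ be $C^2$, and let $\bar x$ be a nondegenerate KKT point satisfying SOSC. Then SSOSC holds if and only if five copies of the subproblem (1.2), formed at $(\bar x,\bar\lambda,\bar\mu)$, have an exact lift of degree $2$ at $d=0$.*

The implication (b)⇒(c) is immediate. We prove (a)⇒(b) in Section 3.1 and (c)⇒(a) in Sections 3.2–3.4.

### 3.1. Construction of a lift

**Proposition 3.3.** *Assume nondegeneracy and SSOSC. Let $f,h,g$ be polynomials of degree at most $e$, where $e\ge\max\{\nu,1\}$. Then $m$ copies have an exact lift of degree $\nu$ and size at most $(mp+2)\binom{mn+2e}{2e}$.*

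*Proof.* First let $m=1$. For small $\phi$, choose a minimizer $x_\phi$ with multipliers $(\lambda,-Z)$. By Lemma 2.3(iii) and nondegeneracy, they tend to $(0,\bar\lambda,-\bar Z)$ as $\phi\to0$.

As $\varepsilon\downarrow0$, the forms

$$\tfrac12\langle d,\nabla^2_{xx}L(0,\bar\lambda,\bar\mu)d\rangle+\varepsilon^{-1}\|\mathcal Jh(0)d\|^2+\langle\bar Z,H_d(g(0)+\varepsilon I)^{-1}H_d\rangle \tag{3.1}$$

increase to $\Gamma$ on $\mathcal A$ and to $+\infty$ elsewhere. By SSOSC and compactness of the unit sphere, we can fix $\varepsilon$ for which (3.1) is positive definite.

Put $Y=g(x_\phi)$, $W=(Y+\varepsilon I)^{-1}$, $U=g(x)-Y$ and $T=I-WU$. Since $ZY=0$,

$$\langle Z,T^Tg(x)T\rangle=\langle Z,g(x)\rangle-\langle Z,U(W+\varepsilon W^2)U\rangle+\langle Z,UWUWU\rangle .$$

Consequently the polynomial

$$R_\phi=f+\phi-v(\phi)+\langle\lambda,h\rangle+\varepsilon^{-1}\|h\|^2-\langle Z,T^TgT\rangle \tag{3.2}$$

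and its gradient vanish at $x_\phi$. Taylor's formula with integral remainder gives $R_\phi=u^TM_\phi(x)u$, where $u=x-x_\phi$ and $M_\phi(x)=\sum_aM_ax^a$ is symmetric of degree at most $3e-2$. Its coefficients converge as $\phi\to0$. The limit of its constant coefficient $M_0$ dominates (3.1). We can therefore fix $\rho>0$ such that, for all small $\phi$,

$$\widehat M:=M_0-\sum_{a\ne0}\rho^{|a|}(M_a^++M_a^-)\succ0 .$$

Here $M_a=M_a^+-M_a^-$ is the decomposition into positive and negative parts. Then

$$R_\phi=u^T\widehat Mu+\sum_{a\ne0}\big[(\rho^{|a|}+x^a)\,u^TM_a^+u+(\rho^{|a|}-x^a)\,u^TM_a^-u\big]. \tag{3.3}$$

Each $\rho^{|a|}\pm x^a$ has the form $\sigma_0+\sigma_1(\rho^2-\|x\|^2)$, with sums of squares $\sigma_0,\sigma_1$ and both terms of degree at most $4e-2$. To check this, scale to $\rho=1$. The assertion holds for $1-x_i^2$ and, by telescoping, for $1-x^{2a'}$ with $|a'|\le2e-1$. Now use

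$$2(1\pm x^{a'+a''})=(x^{a'}\pm x^{a''})^2+(1-x^{2a'})+(1-x^{2a''}).$$

Minimize $\mathcal L(f+\phi)$ over the linear functionals $\mathcal L$ on polynomials of degree at most $4e$ that satisfy $\mathcal L(1)=1$ and

$$\begin{aligned}&\mathcal L(s^2)\ge0\quad(\deg s\le2e),&&\mathcal L\big(s^2(\rho^2-\|x\|^2)\big)\ge0\quad(\deg s<2e),\\ &\mathcal L(sh_i)=0\quad(\deg s\le e),&&\mathcal L(\mathbf s^Tg\,\mathbf s)\ge0\quad(\deg\mathbf s\le e),\end{aligned}$$

where $\mathbf s$ is a vector of polynomials. This is a linear SDP of the stated size. Evaluation at $x_\phi$ is feasible for small $\phi$ and has value $v(\phi)$. By (3.2) and (3.3), every feasible $\mathcal L$ has value at least $v(\phi)$.

For general $m$, apply the KKT conditions in each copy, stack the equalities, and take $g$ and $Z$ block diagonal. The form (3.1) becomes a direct sum of $m$ copies of itself, and the proof is unchanged. ∎

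### 3.2. Reduction to a quadratic form on the cone

Write $K=\mathcal S^b_+$. For a quadratic form $q$ on $\mathcal S^b$, let $\mathcal N(q,m,\delta)$ be the family of polynomials of degree at most two that are nonnegative on $K^m$ and whose quadratic part is within distance $\delta$ of $q^{[m]}$. We regard them as functions on $K^m$.

Call $q$ *factorable* if it is positive on $K\setminus\{0\}$ and $\mathcal N(q,5,\delta)$ has finite rank for some $\delta>0$. The factorable forms constitute an open set.

**Lemma 3.4.** *Let (1.1) have $C^2$ data, and let $q$ be the reduced Hessian at a nondegenerate KKT point satisfying SOSC. Suppose the family (2.5) has finite rank. If $\nu=1$, then $\mathcal N(q,m,0)$ has finite rank. If $\nu=2$, then $\mathcal N(q,m,\delta)$ has finite rank for some $\delta>0$.*

*Proof.* Write $F\in\mathcal N(q,m,\delta)$ as $q^{[m]}+\psi_0+\psi_1+\psi_2$, with $\psi_j$ homogeneous of degree $j$. Let $\pi$ act on each copy. For $\eta>0$, put

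$$\phi_t(x)=t^2(\psi_0+\eta)+t\psi_1(\pi x)+\psi_2(\pi x).$$

If $\nu=1$, take $\delta=0$, so that $\psi_2=0$. If $\nu=2$, take $\delta$ so small that $|\psi_2(\pi x)|\le c_0\|x\|^2$ and $\|\psi_2\circ\pi\|<\varepsilon/2$.

We claim that $f^{[m]}+\phi_t$ belongs to (2.5) for small $t>0$. Otherwise it is negative at points $x_t\in\mathcal F_r^m$ along a sequence $t\downarrow0$. Quadratic growth gives $x_t=O(t)$ and $f^{[m]}(x_t)=O(t^2)$. Along a subsequence $x_t/t\to d$, and Lemma 2.3(ii) gives $d\in\mathcal C^m$ and

$$0\ge\liminf t^{-2}(f^{[m]}+\phi_t)(x_t)\ge F(\pi d)+\eta>0 .$$

This proves the claim.

Given $X\in K^m$, choose $d_i$ attaining (2.3) for $X_i$, and take the curves $x_i(t)$ of Lemma 2.3(i). They do not depend on $F$, and

$$t^{-2}(f^{[m]}+\phi_t)(x(t))\to F(X)+\eta .$$

Apply Lemma 2.5(i), first as $t\downarrow0$ and then as $\eta\downarrow0$. ∎

We shall also apply this lemma to problems $\min\{k(X):X\in K\}$, which are always nondegenerate. It yields the following principle.

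> **(R)** Let $k$ be a quadratic polynomial with factorable quadratic part. Suppose $k\ge0$ on $K$, its only zero in $K$ is $X^*$, and SOSC holds at $X^*$. Then the reduced Hessian at $X^*$ is factorable.

Indeed, outside any neighborhood of $(X^*,\dots,X^*)$ in $K^5$, the function $k^{[5]}$ is at least a positive multiple of $1+\|X\|^2$. A sufficiently small quadratic perturbation of $k^{[5]}$ that is nonnegative in that neighborhood is therefore nonnegative on $K^5$. So the family (2.5) for $k$ has finite rank, and Lemma 3.4 applies.

### 3.3. Existence of a degenerate minimizer

The next lemma shows that a failure of SSOSC cannot be confined to the apex of the cone.

**Lemma 3.5.** *Let $b\ge2$. Suppose the quadratic form $q$ on $\mathcal S^b$ is positive on $K\setminus\{0\}$ and on all nonzero singular matrices, but is not positive semidefinite. Then, for some $C\in\mathcal S^b$, the problem*

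$$\min\{q(X)-\langle C,X\rangle:X\in K\} \tag{3.4}$$

*has a nonzero global minimizer at which SSOSC fails.*

*Proof.* Suppose SSOSC holds at every nonzero global minimizer, for every $C$. Let $-\vartheta(C)$ be the value of (3.4), and let $\mathcal Z(C)$ be its compact set of minimizers. The function $\vartheta$ is finite and convex, and $\partial\vartheta(C)=\operatorname{conv}\mathcal Z(C)$.

Every $X\in\mathcal Z(C)$ is singular, because $q$ is not positive semidefinite. If $\vartheta(C)=1$, optimality along the ray through $X$ gives

$$q(X)=1,\qquad\langle C,X\rangle=2 . \tag{3.5}$$

We study the set of ties

$$\mathcal M=\{C:\vartheta(C)=1,\ |\mathcal Z(C)|\ge2\}.$$

*Step 1. Local structure.* Let $\vartheta(C_0)=1$. The matrix $Z$ associated with a KKT point of (3.4) is $\nabla q(X)-C$, which is continuous in $(X,C)$. By Proposition 2.2, the points of $\mathcal Z(C_0)$ are therefore isolated, say $\mathcal Z(C_0)=\{X_1,\dots,X_k\}$.

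Choose disjoint closed balls centered at the $X_i$. Let $\vartheta_i(C)$ be the maximum of $\langle C,X\rangle-q(X)$ over the part of $K$ in the $i$th ball. For $C$ near $C_0$, each maximizer is a KKT point near $X_i$, so it is unique. By Danskin's theorem, near $C_0$,

$$\vartheta=\max_i\vartheta_i,\qquad\vartheta_i\in C^1,\qquad\nabla\vartheta_i(C_0)=X_i .$$

If $k=1$, the minimizer remains unique near $C_0$. Thus $\mathcal M$ is closed. No three of the $X_i$ are collinear, since the quadratic objective would otherwise be constant on a segment of minimizers.

*Step 2. The set $\mathcal M$ is nonempty and compact.* If $\vartheta(C)\le1$, then $z^TCz\le1+q(zz^T)$ for all $z$, so the eigenvalues of $C$ are uniformly bounded above. The trace therefore attains its maximum on $\{\vartheta\le1\}$. At a maximizer $C$ we have $\vartheta(C)=1$ and, since $\vartheta(0)=0$, also $I\in\mathbb R_+\partial\vartheta(C)$. The elements of $\mathcal Z(C)$ are singular, so there are at least two. Hence $C\in\mathcal M$.

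Suppose $C_j\in\mathcal M$ and $\|C_j\|\to\infty$. Choose distinct $U_j,V_j\in\mathcal Z(C_j)$. They are bounded by (3.5). Put

$$Z_j=\nabla q(U_j)-C_j,\qquad W_j=\nabla q(V_j)-C_j,\qquad D_j=U_j-V_j .$$

Then $Z_j,W_j\succeq0$ and $Z_jU_j=W_jV_j=0$. It follows that

$$2q(D_j)=\langle Z_j-W_j,U_j-V_j\rangle\le0,\qquad Z_jD_j=(W_j-Z_j)V_j=O(\|D_j\|).$$

Since $\|Z_j\|\to\infty$, any limit point $D$ of $D_j/\|D_j\|$ is singular, and it satisfies $q(D)\le0$. This contradicts the hypothesis.

*Step 3. Minimizing a linear function on $\mathcal M$.* Fix $G\succ0$, and let $C_0$ be any minimizer of $\langle G,\cdot\rangle$ on $\mathcal M$. We claim that

$$|\mathcal Z(C_0)|=2\quad\text{and}\quad G\in\operatorname{span}\mathcal Z(C_0). \tag{3.6}$$

Let $\Pi$ be the polyhedral cone generated by $\mathcal Z(C_0)=\{X_1,\dots,X_k\}$. It is pointed and does not contain $-G$. By (3.5) and Step 1, no two generators are proportional and no three lie in a two-dimensional subspace.

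Suppose (3.6) fails. We first find $E\in\mathcal S^b$ such that $\langle E,G\rangle<0$, while $\langle E,\cdot\rangle$ is nonpositive on $\Pi$ and vanishes on a two-dimensional face of $\Pi$.

- If $G\notin\operatorname{span}\Pi$, take a suitable $E\perp\Pi$.
- If $G\in\operatorname{span}\Pi$, then $k\ge3$ and $\dim\Pi\ge3$. Take a facet inequality of $\Pi$ violated by $-G$. That facet contains a two-dimensional face.

Let the face be generated by $X_1$ and $X_2$. Adding to $E$ a small multiple of a functional that exposes it, we obtain

$$\langle E,X_1\rangle=\langle E,X_2\rangle=0,\qquad\langle E,X_i\rangle<0\quad(i\ge3),\qquad\langle E,G\rangle<0 .$$

The implicit function theorem gives a curve $C(t)=C_0+tE+o(t)$ on which $\vartheta_1=\vartheta_2=1$. For small $t>0$, the other $\vartheta_i$ are less than $1$. Thus $C(t)\in\mathcal M$ and $\langle G,C(t)\rangle<\langle G,C_0\rangle$. This contradiction proves (3.6).

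*Step 4. Conclusion.* Write $G=a_1X_1+a_2X_2$. Testing against vectors in $\ker X_1$ and $\ker X_2$ shows that $a_1,a_2>0$. For every $C\in\mathcal M$,

$$\langle C,X_i\rangle\le\vartheta(C)+q(X_i)=2=\langle C_0,X_i\rangle .$$

So $C_0$ also *maximizes* $\langle G,\cdot\rangle$ on $\mathcal M$. Every point of $\mathcal M$ is therefore a minimizer and satisfies (3.6).

This holds for every $G\succ0$. Hence, for any fixed $C\in\mathcal M$, the two-dimensional space $\operatorname{span}\mathcal Z(C)$ contains all positive definite matrices. But $\dim\mathcal S^b\ge3$. ∎

### 3.4. Necessity of the strong condition

**Proposition 3.6.** *Every factorable quadratic form on $\mathcal S^b$ is positive definite.*

*Proof.* We use induction on $b$, the case $b\le1$ being immediate. Let $b\ge2$, and suppose $q$ is factorable but not positive definite.

For $z\ne0$, apply (R) to $q(X)+z^TXz$ at $X^*=0$. Its reduced Hessian is the restriction of $q$ to $\{X:Xz=0\}\cong\mathcal S^{b-1}$. By induction, $q$ is positive on all nonzero singular matrices.

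Replace $q$ by $q-\varepsilon\|\cdot\|^2$ for a suitable small $\varepsilon>0$. This preserves factorability and positivity on nonzero singular matrices. It also makes $q$ a nonsingular form that is not positive semidefinite.

Lemma 3.5 now gives $X^*\in K\setminus\{0\}$ and $Z\succeq0$, with $ZX^*=0$, such that

$$k(X)=\langle Z,X\rangle+q(X-X^*)\ge0\quad\text{on }K \tag{3.7}$$

and SSOSC fails at $X^*$. From now on $\alpha,\beta,\gamma,\tau,\mathcal A,\mathcal C,\Gamma$ refer to this minimizer. We have $|\beta|<b$ and $\Gamma\ge0$ on $\mathcal C$. There is a unit matrix $D\in\mathcal A$ with

$$\Gamma(D)=q(D)+\langle Z,D(X^*)^\dagger D\rangle\le0 .$$

Write $X-X^*=sD+Y$ with $Y\perp D$, so that $s$ and $Y$ are affine functions of $X$. There are three cases.

*Case 1: $D_{\beta\beta}$ is indefinite.* The line $X^*+\mathbb RD$ meets $K$ only at $X^*$, and $\mathbb RD\cap\mathcal C=\{0\}$. For small $\varepsilon>0$, the polynomial $k+\varepsilon\|Y\|^2$ therefore satisfies the hypotheses of (R). It still violates SSOSC in the direction $D$. Its reduced Hessian is a factorable form on $\mathcal S^{|\beta|}$ that is not positive definite, contrary to the induction hypothesis.

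*Case 2: $D_{\beta\beta}$ is semidefinite and nonzero.* After changing the sign of $D$ if necessary, $D\in\mathcal C$, and so $\Gamma(D)=0$. Lemma 2.3(i) gives $X(t)=X^*+tD+o(t)\in K$, with $X(0)=X^*$ and $k(X(t))=o(t^2)$.

The linear function $\sigma(X)=\operatorname{tr}X_{\beta\beta}/\operatorname{tr}D_{\beta\beta}$ is nonnegative on $K$. Hence, for every sufficiently small copositive form $Q$,

$$F_Q(X_1,\dots,X_5)=\sum_{i=1}^5k(X_i)+Q(\sigma(X_1),\dots,\sigma(X_5))$$

belongs to a fixed family $\mathcal N(q,5,\delta)$ of finite rank. For $y\in[0,1]^5$,

$$t^{-2}F_Q(X(ty_1),\dots,X(ty_5))\to Q(y).$$

Positive scaling does not change rank, so this contradicts Lemmas 2.5(i) and 2.8(i).

*Case 3: $D_{\beta\beta}=0$.* Now $D_{\tau\tau}=0$, both $\pm D$ lie in $\mathcal C$, and $\Gamma(D)=0$. Put

$$\theta=-q(D)=\langle Z,D(X^*)^\dagger D\rangle\ge0 .$$

We first show that $\theta>0$. If $\theta=0$, the columns of $D$ indexed by $\gamma$ vanish. Since $q(D)=0$, the matrix $D$ is nonsingular, so $\gamma=\emptyset$ and $Z=0$. Then $q\ge0$ on the cone $\mathcal C=\mathcal C+\mathbb RD$, which has nonempty interior. For $H\in\mathcal C$, the function $t\mapsto q(H+tD)$ is affine and nonnegative, hence constant. Thus $\nabla q(D)=0$, contradicting the nonsingularity of $q$.

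Add $\varepsilon\|Y\|^2$ to $k$, with $\varepsilon>0$ small, and change $q$ accordingly. Factorability, (3.7) and $q(D)=-\theta$ are preserved, and now $k\ge\varepsilon\|Y\|^2$ on $K$. On the line $Y=0$ we have $k=-\theta s^2$. Hence $X^*$ is the only zero of $k$ in $K$. By (3.7),

$$\langle Z,Y\rangle=\langle Z,X\rangle=k+\theta s^2+O(|s|\|Y\|+\|Y\|^2).$$

On $K$ near $X^*$, this gives $s^2=O(\|Y\|)$. Together with $\|Y\|^2=O(k)$, it yields

$$s^4=O(k),\qquad\chi(X):=\theta^{-1}s\,\langle Z,X\rangle=s^3+O(k). \tag{3.8}$$

Thus the *quadratic* polynomial $\chi$ can stand in for $s^3$.

Next we determine the growth of $k$. Since $D_{\tau\tau}=0$, there is a matrix $T$ with $TX^*+X^*T^T=D$. The function

$$t\mapsto k\big((I+tT)X^*(I+tT)^T\big)$$

is a nonnegative polynomial vanishing at $0$. Its quadratic coefficient is $q(D)+\langle Z,TX^*T^T\rangle=\Gamma(D)=0$, so it is $O(t^4)$. Along this curve $s=t+O(t^2)$.

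It follows from this and (3.8) that

$$\varphi(t)=\min\{k(X):X\in K,\ s(X)=t\}$$

lies between two positive multiples of $t^4$ for small $|t|$. Its minimizers $\widehat X(t)$ tend to $X^*$. As $\varphi$ is semialgebraic, the limits $c_\pm=\lim_{t\to0^\pm}\varphi(t)/t^4$ exist and are positive. Changing the sign of $D$ if necessary, assume $c:=c_+\le c_-$. Then

$$k(X)\ge(c-o(1))\,s(X)^4\qquad(X\to X^*,\ X\in K). \tag{3.9}$$

Let $F(y)=c\sum_iy_i^4+R(y)$ be nonnegative on $\mathbb R^5$, where $R(y)=\sum_ic_iy_i^3+Q(y)$ and $\deg Q\le2$. Define the quadratic polynomials

$$F_t(X_1,\dots,X_5)=\sum_ik(X_i)+t\sum_ic_i\chi(X_i)+t^4Q\big(s(X_1)/t,\dots,s(X_5)/t\big).$$

They converge to $k^{[5]}$ as $t\downarrow0$. Their minimizers on $K^5$ therefore tend to $(X^*,\dots,X^*)$. Near that point, with $y_i=s(X_i)/t$, (3.8) gives

$$F_t=(1+O(t))\,k^{[5]}+t^4R(y). \tag{3.10}$$

By (3.9) and the coercivity of $\sum_iy_i^4$,

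$$t^{-4}\min_{K^5}F_t\ge\inf_y\Big[(c-o(1))\sum_iy_i^4+R(y)\Big]\ge-o(1).$$

For each $\eta>0$ and all small $t$, the polynomial $F_t+\eta t^4$ thus belongs to a fixed family $\mathcal N(q,5,\delta)$ of finite rank. For $y\in(0,1)^5$, (3.10) also gives

$$t^{-4}F_t\big(\widehat X(ty_1),\dots,\widehat X(ty_5)\big)\to F(y).$$

The evaluation points do not depend on $F$. Letting $t\downarrow0$ and then $\eta\downarrow0$, we contradict Lemmas 2.5(i) and 2.8(ii). ∎

*Proof of Theorem 3.1.* Proposition 3.3 gives (a)⇒(b), and (b)⇒(c) is immediate. If (c) holds for $C^2$ data, Lemmas 2.6 and 3.4 show that the reduced Hessian is factorable. By Proposition 3.6 it is positive definite, which is SSOSC. ∎

**Remark 3.7.** (i) The theorem has no analogue for scalar constraints with linearly independent gradients. The problem

$$\min x^2+4xy+y^2\quad\text{s.t.}\quad x,y\ge0$$

satisfies SOSC at $0$ but not SSOSC. Take $m$ copies and a small quadratic coupling. The objective is strictly concave along $(1,-1)$ in each copy, so every minimizer has $x_iy_i=0$ for all $i$.

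On each of the resulting $2^m$ faces, the objective is a strictly convex quadratic $(1,z^T)Q_j(\phi)(1,z^T)^T$ in $z\ge0$. An exact lift is obtained by minimizing $\sum_j\langle Q_j(\phi),Y_j\rangle$ over matrices $Y_j\succeq0$ whose first rows are nonnegative and whose upper left entries sum to one. The orthant has two-dimensional faces, for which Step 4 of Lemma 3.5 gives no contradiction. The semidefinite cone has none.

(ii) Condition (c) cannot be replaced by a lift of degree $1$ for one copy. For $b\ge2$, the form $2(\operatorname{tr}X)^2-\|X\|^2$ is indefinite. On $K$ it dominates $(\operatorname{tr}X)^2$, with equality at rank one. Under linear perturbations it thus has the same value as this convex form, and so has an exact lift. We do not claim that five is the least possible number of copies.

### 3.5. One copy with linear perturbations

Despite Remark 3.7(ii), there is an open set of reduced Hessians for which no coupling is needed to rule out a lift.

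**Theorem 3.8.** *For every $b\ge10$ there is a nonempty open set $\mathcal H_b$ of quadratic forms on $\mathcal S^b$, all positive on $K\setminus\{0\}$, with the following property. Let (1.1) have $C^2$ data, and let $\bar x$ be a nondegenerate KKT point satisfying SOSC, with $|\beta|=b$ and reduced Hessian in $\mathcal H_b$. Then one copy of (1.1) has no exact lift of degree $1$ at $\bar x$. The same holds for (1.2), formed at $(\bar x,\bar\lambda,\bar\mu)$.*

*Proof.* By Lemmas 2.6 and 3.4, it suffices to find an open set of forms $q$, positive on $K\setminus\{0\}$, for which $\mathcal N(q,1,0)$ has infinite rank.

*Step 1. A reference form.* By Hilbert's theorem and closedness of the cone of sums of squares [20], there is a quartic form $P(u)\ge\|u\|^4$ on $\mathbb R^4$ that is not a sum of squares. Choose a quadratic form $\widetilde P$ on $\mathcal S^4$ with $\widetilde P(uu^T)=P(u)$. Add to it a large multiple of $(\operatorname{tr}Y)^2-\|Y\|^2$, which vanishes at rank one. Spectral decomposition then shows that $\widetilde P(Y)\ge(\operatorname{tr}Y)^2$ on $\mathcal S^4_+$. For $Y=(y_{ij})$, define

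$$\mathcal B(Y)=\tfrac12\Big(y_{11},y_{22},y_{33},y_{44},\sum_{i<j}y_{ij},0,\dots,0\Big)\in\mathbb R^{b-5}.$$

We have $\|\mathcal B(Y)\|\le\operatorname{tr}Y$ on $\mathcal S^4_+$.

Write vectors of $\mathbb R^b=\mathbb R\times\mathbb R^4\times\mathbb R^{b-5}$ as $(s,u,z)$. Let $X_{ij}$, $0\le i,j\le2$, be the corresponding blocks, and put $t_i=\operatorname{tr}X_{ii}$. Set

$$\begin{aligned}q_*(X)&=t_0^2+t_2^2+\widetilde P(X_{11})+(t_0t_1-\|X_{10}\|^2)+\langle X_{20},\mathcal B(X_{11})\rangle,\\ k_*(X)&=q_*(X)-2t_0+t_2+1 .\end{aligned}$$

On $K$ we have $\|X_{i0}\|^2\le t_0t_i$. The last term of $q_*$ is therefore at least $-\frac12(t_1^2+t_0t_2)$, and

$$q_*\ge\tfrac12(t_0^2+t_1^2+t_2^2),\qquad k_*\ge\tfrac12\big((t_0-1)^2+t_1^2+t_2^2\big)\quad\text{on }K. \tag{3.11}$$

The only zero of $k_*$ in $K$ is $E=e_0e_0^T$, where $e_0=(1,0,0)$. Its gradient there is $Z_*=\operatorname{diag}(0,I)$. For $y=e_0+(s,u,z)$,

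$$k_*(yy^T)=(2s+s^2)^2+\|z\|^2+\|z\|^4+P(u)+(1+s)\langle z,\mathcal B(uu^T)\rangle . \tag{3.12}$$

*Step 2. Moving the zero.* Let $(q,w)$ be near $(q_*,e_0)$. For a symmetric $Z$ with $Zw=0$, to be chosen below, put

$$k_w(X)=q(X-ww^T)+\langle Z,X\rangle,\qquad\kappa(\xi)=k_w\big((w+\xi)(w+\xi)^T\big).$$

The quartic polynomial $\kappa$ has no constant or linear term. Its quadratic part is $Q(\xi)+\xi^TZ\xi$, where $Q(\xi)=q(w\xi^T+\xi w^T)$. Its cubic part $\kappa_3$ is independent of $Z$.

Since $Q(w)>0$, we may define $\iota(u,z)$ as the projection of $(0,u,z)$ along $w$ onto the $Q$-orthogonal complement of $w$. At the reference point $Q=4s^2-\|u\|^2$, so $\iota(u,z)=(0,u,z)$.

We seek a matrix $V$ such that

$$\kappa_3(\iota(u,Vu))=0\quad\text{for all }u\in\mathbb R^4. \tag{3.13}$$

At the reference point the left side is $\langle Vu,\mathcal B(uu^T)\rangle$. This linear function of $V$ maps onto the cubic forms. Its image contains every monomial divisible by a square. Modulo those monomials, the four cubics $u_i\sum_{j<k}u_ju_k$ have the nonsingular coefficient matrix $\mathbf 1\mathbf 1^T-I$. The implicit function theorem thus gives a continuous solution $V(q,w)$ of (3.13), with $V(q_*,e_0)=0$.

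Put $\Xi(s,u,z)=sw+\iota(u,z+Vu)$, a linear map close to the identity. Define $Z$ by

$$\Xi(s,u,z)^TZ\,\Xi(s,u,z)=\|z\|^2-Q(\Xi(0,u,z)).$$

Then $Zw=0$, and $Z\to Z_*$ as $(q,w)\to(q_*,e_0)$. The polynomial $\kappa\circ\Xi$ is close to (3.12). Its quadratic part is $Q(w)s^2+\|z\|^2$, and it has no cubic monomial in $u$ alone.

*Step 3. Nonnegativity.* Give $u$ weight one and $s,z$ weight two. Every monomial of $\kappa\circ\Xi$ has weight at least four. Its part of weight four is close to

$$4s^2+\|z\|^2+\langle z,\mathcal B(uu^T)\rangle+P(u)\ge\tfrac12(s^2+\|z\|^2+\|u\|^4).$$

Hence $\kappa\ge0$ on a fixed neighborhood of $0$, for all $(q,w)$ sufficiently near $(q_*,e_0)$.

Every $X\in K$ near $E$ has the form $yy^T+\operatorname{diag}(0,S)$, with $y$ near $e_0$ and $S\succeq0$ small. The lower right block of $\nabla k_w$ is positive definite near $E$. Thus $k_w(X)\ge k_w(yy^T)\ge0$ on a fixed neighborhood of $E$ in $K$. Outside it, (3.11) bounds $k_*$ below by a positive multiple of $1+\|X\|^2$, so $k_w>0$ there as well. Consequently

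$$k_w\in\mathcal N(q,1,0)\qquad\text{for all }(q,w)\in\mathcal H_b\times\Omega,$$

where $\mathcal H_b$ and $\Omega$ are sufficiently small open balls about $q_*$ and $e_0$.

*Step 4. The obstruction.* Shrink these balls so that every $q\in\mathcal H_b$ is positive on $K\setminus\{0\}$, and so that the quartic form $\kappa(\Xi(0,u,0))$, which is close to $P$, is never a sum of squares.

Suppose $\mathcal N(q,1,0)$ has finite rank for some $q\in\mathcal H_b$. Apply Lemma 2.7 to the polynomials $y\mapsto k_w(yy^T)$ on $\Omega$, for $w\in\Omega$, and then take $w$ to be the center of $\Omega'$. The form $\kappa(\Xi(0,u,0))$ is then a sum of squares of functions analytic at $u=0$. Each of them is $O(\|u\|^2)$, so their quadratic parts represent the form as a sum of squares. This is a contradiction. ∎
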